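# A Short Proof of the Range-finder Bound for Johnson–Lindenstrauss Sketching using a Gaussian Test Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the range-finder bound of Yaniv, Ghysels, Malik, Boateng and Li [arXiv:2302.01977] for arbitrary Johnson–Lindenstrauss (JL) sketching operators. The proof rests on one observation: if two vectors have the same sketch and sufficiently different lengths, then the sketch distorts one of them. We obtain such a pair by resampling one coordinate of a Gaussian vector. The argument uses no net, subspace embedding, pseudoinverse or bound on the norm of the operator. It also proves more. The required JL failure probability no longer depends on the ambient dimension $n$, and the bound on the squared error at target rank $r$ improves from order $n\sigma_{r+1}^2$ to $r^{-1}\sum_{j>r}\sigma_j^2$.

## 1 Introduction

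Randomized algorithms for low-rank and hierarchical matrix compression replace a matrix $A\in\mathbb C^{m\times n}$ by a sketch $Y=AR$, where $R\in\mathbb R^{n\times d}$ is random and has few columns. Their accuracy depends on how much of $A$ lies outside the range of $Y$. An upper bound on this quantity, $\|(I-P_Y)A\|$, is called a *range-finder bound*.

Yaniv et al. [14] justify general JL operators in the construction of Hierarchically Semi-Separable matrices with two theorems. Their Frobenius norm bound [14, Theorem 1] is an immediate union bound over the rows of $A$. Their range-finder bound [14, Theorem 5] is the substantial one, and it is the theorem we reprove. It states that a JL operator with suitable parameters satisfies

$$
\|(I-P_Y)A\|\le\sqrt{1+\frac{n(1+\varepsilon)}{1-\varepsilon}}\;\sigma_{r+1}(A) \tag{1}
$$

with probability at least $1-\delta$.

The proof in [14] has three parts. The deterministic bound of Halko et al. [4, Theorem 9.1] reduces the problem to two singular value estimates. A union bound over the coordinate vectors controls $\|R\|$. Finally, a net argument [12, 13] shows that $R$ embeds the leading right singular subspace of $A$. This last part needs a covering number estimate, a second union bound and a passage from the net to the sphere.

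Each part can be shortened; see, for example, [6, Proposition 10] for a brief deterministic step. However, the shortest proof we know from existing arguments retains all three. Recent non-Gaussian analyses also treat the leading and trailing blocks separately [11], and nets remain the standard route from single vectors to subspaces [1, Theorem 7.11].

We avoid this division, using several ideas from earlier work. The range-finder error is the radius of the section of an ellipsoid by the kernel of $R^T$. Hinrichs et al. [6] bound that radius for Gaussian operators, with a result of the same form as our Theorem 1. Our Lemma 1 can be read as a JL version, for ellipsoids, of the low $M^*$ estimate [10]. Cohen et al. [3] obtain related bounds from moment conditions on subspace embeddings. Flattening the leading singular values, as we do in (5), is a device used in [2]. Fixing the sketch and randomizing its input comes from lower bounds for sketching, in particular those of Kane et al. [7] and Hardt and Woodruff [5]. We have not found the resampling argument, or this route to a range-finder bound, in the literature.

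This paper makes the following contributions:

- We prove (1) under its original hypotheses, for real and complex matrices, from elementary properties of Gaussian vectors and Jensen's inequality.
- With the same proof, we obtain a smaller error bound under a weaker JL hypothesis.
- As a separate application of the test vector, we remove the dependence on $m$ from the Frobenius norm bound.

Section 2 introduces notation and the test vector. Section 3 contains the whole proof of the range-finder bound. Section 4, which that proof does not use, treats the Frobenius norm, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_Y$ for the orthogonal projector onto the range of $Y$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$. Given a target rank $r$, we split a thin SVD as

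$$
A=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*,
$$

where $\Sigma_1$ contains the $r$ largest singular values. Since $R$ multiplies $A$ on the right, the sketch of a column vector $y$ is $R^Ty$.

### 2.2 Background on Gaussian Vectors

A *standard complex Gaussian* $\xi$ has independent $N(0,1/2)$ real and imaginary parts. Its squared modulus is exponential with mean one, so $\Pr[|\xi|^2>s]=e^{-s}$ for $s\ge0$.

Throughout, $g$ is a vector of independent standard complex Gaussians, independent of $R$. It satisfies $\mathbb E\|Tg\|^2=\|T\|_F^2$ for every fixed matrix $T$. By unitary invariance, if $w$ is a unit vector, then $w^*g$ is a standard complex Gaussian independent of $g-ww^*g$.

### 2.3 Background on Johnson–Lindenstrauss Sketching

We say that $R$ *$\varepsilon$-distorts* a vector $y\in\mathbb C^n$ if $\big|\|R^Ty\|^2-\|y\|^2\big|>\varepsilon\|y\|^2$.

**Definition 1 (JL sketching operator, as in [14]).** A random matrix $R\in\mathbb R^{n\times d}$ is an *$(n,d,\delta',\varepsilon)$-JL sketching operator* if it $\varepsilon$-distorts each fixed $y\in\mathbb R^n$ with probability less than $\delta'$.

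A real matrix that distorts a complex vector must distort its real or imaginary part. Each fixed complex vector is therefore distorted with probability at most $2\delta'$. We apply this to the *test vector* $Tg$, where $T$ is any fixed complex matrix with $n$ rows. Exchanging the order of integration gives

$$
\mathbb E_R\,\Pr_g\big[R\ \ \varepsilon\text{-distorts}\ Tg\big]\le2\delta'. \tag{2}
$$

This is the only property of $R$ used in the next section.

## 3 Range-finder Bounds

In this section we prove a general bound and then read off (1). We use one lemma, which says that the kernel of a JL operator is unlikely to contain a long vector of a fixed ellipsoid. Its proof follows that of the theorem.

**Lemma 1 (Kernel of a JL operator).** *Let $R$ be an $(n,d,\delta',1/9)$-JL sketching operator. Fix a nonzero matrix $T\in\mathbb C^{n\times q}$ and a number $r>0$. With probability at least $1-4e^{r+1}\delta'$, no unit vector $w\in\mathbb C^q$ satisfies*

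$$
R^TTw=0\qquad\text{and}\qquad\|Tw\|^2\ge\frac{\|T\|_F^2}{4r}. \tag{3}
$$

**Theorem 1 (Range-finder bound for JL operators).** *Let $A\in\mathbb C^{m\times n}$, let $0<r<\min(m,n)$ be an integer, and let $\delta\in(0,1)$. Let $R$ be an $\big(n,d,\frac{\delta}{4e^{r+1}},\frac19\big)$-JL sketching operator and $Y=AR$. Then, with probability at least $1-\delta$,*

$$
\|(I-P_Y)A\|^2\le\frac1r\sum_{j>r}\sigma_j^2. \tag{4}
$$

*Proof.* Fix $t>\|\Sigma_2\|_F/\sqrt r$ and set

$$
T=\begin{bmatrix}tV_1& V_2\Sigma_2\end{bmatrix},\qquad\text{so that}\qquad\|T\|_F^2=rt^2+\|\Sigma_2\|_F^2\le2rt^2. \tag{5}
$$

Suppose that $\|(I-P_Y)A\|>t$. Then there is a unit vector $u$, orthogonal to the range of $Y$, such that $v=A^*u$ has $\|v\|>t$. We have $R^Tv=Y^*u=0$. Moreover, $v=Tw$, where

$$
w=\begin{bmatrix}t^{-1}V_1^*v\\ U_2^*u\end{bmatrix},\qquad\|w\|^2\le\frac{\|v\|^2}{t^2}+1\le\frac{2\|v\|^2}{t^2}.
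$$

Hence $\|Tw\|^2/\|w\|^2\ge t^2/2\ge\|T\|_F^2/(4r)$, so $w/\|w\|$ satisfies (3). Lemma 1 gives $\Pr[\|(I-P_Y)A\|>t]\le\delta$. Letting $t$ decrease to $\|\Sigma_2\|_F/\sqrt r$ proves (4). $\square$

*Proof of Lemma 1.* Fix a realization of $R$ for which some unit vector $w$ satisfies (3). By (2), it suffices to show that every such realization has

$$
\Pr_g\big[R\ \ \tfrac19\text{-distorts}\ Tg\big]\ge\tfrac12e^{-r-1}. \tag{6}
$$

We resample the coordinate of $g$ along $w$. Put $x=Tw\neq0$, $\xi=w^*g$ and $z=T(g-\xi w)$, and let $\xi'$ be a standard complex Gaussian independent of $g$. Then $z,\xi,\xi'$ are independent, $z$ has the same distribution as $-z$, and by (3),

$$
\mathbb E\|z\|^2=\|T\|_F^2-\|x\|^2\le(4r-1)\|x\|^2. \tag{7}
$$

The vectors

$$
y=z+\xi x\qquad\text{and}\qquad y'=z+\xi'x
$$

are both distributed as $Tg$. They have the same sketch, because $R^Tx=0$. If neither is distorted, then $\frac89\|y\|^2\le\frac{10}9\|y'\|^2$, and likewise with $y$ and $y'$ exchanged. Thus each of the events $4\|y\|^2>5\|y'\|^2$ and $4\|y'\|^2>5\|y\|^2$ forces one of the two vectors to be distorted. These events are disjoint and equally likely, so

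$$
2\Pr\big[4\|y\|^2>5\|y'\|^2\big]\le2\Pr_g\big[R\ \ \tfrac19\text{-distorts}\ Tg\big]. \tag{8}
$$

Now expand

$$
4\|y\|^2-5\|y'\|^2=\big(4|\xi|^2-5|\xi'|^2\big)\|x\|^2-\|z\|^2+2\operatorname{Re}\big((4\xi-5\xi')z^*x\big).
$$

Replacing $z$ by $-z$ changes the sign of the last term and leaves the others fixed. Given the other terms, the last is therefore nonnegative with probability at least $1/2$. Consequently,

$$
\begin{aligned}
\Pr\big[4\|y\|^2>5\|y'\|^2\big]
&\ge\frac12\Pr\left[|\xi|^2>\frac54|\xi'|^2+\frac{\|z\|^2}{4\|x\|^2}\right]\\
&=\frac12\,\mathbb E\exp\left(-\frac54|\xi'|^2-\frac{\|z\|^2}{4\|x\|^2}\right)\\
&\ge\frac12\exp\left(-\frac54-\frac{4r-1}4\right)=\frac12e^{-r-1},
\end{aligned}
$$

where the second line uses the exponential distribution of $|\xi|^2$, and the third uses Jensen's inequality and (7). Together with (8), this proves (6). $\square$

The bound of Yaniv et al. now follows by comparing parameters.

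**Corollary 1 (Theorem 5 in [14]).** *Let $A\in\mathbb C^{m\times n}$, $0<r<\min(m,n)$, $d\ge r$ and $\varepsilon,\delta\in(0,1)$. For every $\big(n,d,\frac{\delta}{2\max(5^{2r},n)},\frac{\varepsilon}{12}\big)$-JL sketching operator $R$, the sketch $Y=AR$ satisfies (1) with probability at least $1-\delta$.*

*Proof.* We have $\varepsilon/12<1/9$. Also $4e^{r+1}\le2\cdot5^{2r}$ for all $r\ge1$, because $2e^2<25$. Hence Theorem 1 applies, and

$$
\frac1r\sum_{j>r}\sigma_j^2\le\frac{n-r}{r}\,\sigma_{r+1}^2\le\left(1+\frac{n(1+\varepsilon)}{1-\varepsilon}\right)\sigma_{r+1}^2.\qquad\square
$$

**Remark 1.** The statement in [14] formally allows $\varepsilon/12\in(0,1)$. The quantity under the square root in (1) is undefined at $\varepsilon=1$ and negative for $\varepsilon>1$, so Corollary 1 covers every case in which (1) has a meaning.

**Remark 2.** The right side of (4) can be smaller than $\sigma_{r+1}^2$. This is consistent with the Eckart–Young theorem, since $P_Y$ may have rank as large as $d$.

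Table 1 compares the two guarantees.

| Result | JL failure probability | JL distortion | Bound on the squared error |
|---|---|---|---|
| [14, Theorem 5] | $\delta/(2\max(25^r,n))$ | $\varepsilon/12$ | $\big(1+n\frac{1+\varepsilon}{1-\varepsilon}\big)\sigma_{r+1}^2$ |
| Theorem 1 | $\delta/(4e^{r+1})$ | $1/9$ | $\frac1r\sum_{j>r}\sigma_j^2$ |

*Table 1: Range-finder guarantees that hold with probability at least $1-\delta$.*

## 4 Frobenius Norm Bounds

The proof of the Frobenius norm bound [14, Theorem 1] is already a single union bound, and we do not shorten it. The test vector does, however, give a version that is independent of $m$. We use two standard facts about log-concave densities on the real line [9, Section 5]. They are closed under convolution, and a random variable $X$ with such a density satisfies Grünbaum's inequality, $\Pr[X\ge\mathbb EX]\ge1/e$.

**Theorem 2 (Frobenius norm bound for JL operators).** *Let $A\in\mathbb C^{m\times n}$ and let $R$ be an $(n,d,\delta',\varepsilon)$-JL sketching operator. Put $m'=m$ if $A$ is real and $m'=2m$ otherwise. Then, with probability at least $1-\min(m',2e)\,\delta'$,*

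$$
(1-\varepsilon)\|A\|_F^2\le\|AR\|_F^2\le(1+\varepsilon)\|A\|_F^2. \tag{9}
$$

*Proof.* If (9) fails, then $R$ distorts the real or imaginary part of some row of $A$. As in [14], this has probability at most $m'\delta'$.

For the other bound, fix a realization of $R$ for which (9) fails. Then one of the Hermitian matrices

$$
A\big(RR^T-(1+\varepsilon)I\big)A^*,\qquad A\big((1-\varepsilon)I-RR^T\big)A^*
$$

has positive trace. Call it $M$. Whenever $g^*Mg>0$, the vector $A^*g$ is $\varepsilon$-distorted. Diagonalizing $M$ shows that $g^*Mg$ is a nonzero linear combination of independent exponential variables, so it has a log-concave density. Its mean is $\operatorname{trace}M>0$, so it is positive with probability at least $1/e$. By (2) with $T=A^*$, the probability that (9) fails is at most $2e\delta'$. $\square$

**Remark 3.** Theorem 2 reduces the matrix bound for the sparse JL transform [14, Theorem 3] to the vector bound of Kane and Nelson [8]. Only the absolute constant changes, since $\log(2e/\delta)\le4\log(1/\delta)$ for $\delta<1/2$.

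## 5 Conclusions

We have proved the JL range-finder bound of [14], in a stronger form, with one Gaussian test vector. A large range-finder error produces a long vector in the kernel of $R^T$. Resampling the test vector in that direction changes its length without changing its sketch, and the JL property limits how often this can happen. The argument uses a single-vector failure probability that is exponentially small in $r$, as the general theorem of [14] does. It does not address the separate bound [14, Theorem 7] for sparse operators with polylogarithmically many nonzeros per row.
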